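# Keeping each level's (ε, δ)-curve, the variance of i.i.d. Census noise can be cut by a third but not by half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Su, and Wang showed that the noise variance at each geographical level of the 2020 U.S. Census could be lowered by 15.08% to 24.82% while nearly preserving the Census Bureau's $(\epsilon,\delta)$-curve for that level. The qualifier is needed because their curve crosses the Bureau's at $\delta=10^{-11}$. We study how far this result can be improved in their model, which has ten queries per level, add/remove neighbors, and i.i.d. integer noise.

We show that rounded logistic noise saves 33.6% to 43.9% of the variance with no crossing. We also prove that no symmetric noise saves as much as 45% to 49%, depending on the level, even if the crossing is allowed. Without a crossing, these ceilings need no symmetry. For a fixed budget spread over $n\to\infty$ queries, we show that the optimal saving without a crossing is asymptotic to $(9/8)^{1/3}(\log n/n)^{2/3}$. If a crossing is allowed at $\delta_0\to0$, the discrete Gaussian is asymptotically optimal among symmetric noises exactly when $\log(1/\delta_0)=o\big((n^2\log n)^{1/3}\big)$.

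**Significance.** Exact accounting tells an agency how private a given noise is, but not whether another noise would do better. In a model of the 2020 Census, we show that changing the noise distribution roughly doubles the known per-level saving, and we bound what remains to be gained.

## 1. Introduction

The 2020 U.S. Census protected its tabulations by adding discrete Gaussian noise at eight geographical levels [3, 4]. Each level received a budget $\rho$ in zero-concentrated differential privacy (zCDP) [5]. This budget converts to the guarantee
$$\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}\qquad\text{for every }\delta\in(0,1].\tag{1}$$
Census counts are used to allocate funds and draw districts, so it matters how little noise suffices for such a guarantee.

Su, Su, and Wang [1] computed the exact privacy curve of each level and found slack in (1). They used it to lower the variances by 15.08% to 24.82%. Their sequel [2] extends the accounting to heterogeneous allocations and replacement neighbors, and reports the same range. The reduced noise satisfies (1) only for $\delta\ge10^{-11}$. They call this a *reversal* and ask how it should be understood. Crossing privacy curves are studied more generally in [6].

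Changing the distribution of the noise is another source of savings. Logistic noise is analyzed in [7], and rounding continuous noise is shown in [8] to give optimal integer noise for a single counting query. The work closest to ours is that of Gilani et al. [9]. They optimize the noise numerically for one target $\delta$, and report about 8% to 11% less squared error than the Gaussian for ten queries at $\delta=10^{-6}$. In the opposite direction, Gaussian noise is asymptotically optimal in high dimension for $\ell_2$ sensitivity and fixed privacy parameters [10, 11]. These results do not determine the least variance compatible with the whole curve (1).

In this paper, we bound that variance from both sides for ten queries, and we determine the optimal saving asymptotically for many queries. For ten queries, the reversal can be removed while the saving roughly doubles. The ceiling holds under the criterion of [1] for all symmetric i.i.d. integer noises, including those produced by the method of [9]. For many queries, the optimal saving is attained by a generalized logistic family.

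The main obstacle to a ceiling is that integer noise need not be smooth, unimodal, or of full support. We show that any symmetric integer noise can be post-processed into a testing problem generated by a log-concave density, whose variance is larger by at most $1/2$. We then construct explicit tests for this problem. A rank statistic handles ten queries. A refinement of the Cramér–Rao inequality for exponential moments gives the asymptotic constant.

## 2. Preliminaries

We use the model of [1]. One geographical level answers $n$ queries. Adding a record raises one cell of each query by 1, and every cell receives an independent copy of an integer-valued noise $X$. Let $P$ and $Q$ be the laws of $X+1$ and $X$, and write $H_\epsilon(P\|Q)=\sup_A\{P(A)-e^\epsilon Q(A)\}$. The level is $(\epsilon,\delta)$-differentially private exactly when $\delta$ is at least
$$\delta_X(\epsilon)=\max\{H_\epsilon(P^n\|Q^n),\,H_\epsilon(Q^n\|P^n)\}.$$
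The two terms agree if $X$ is symmetric about zero. Neither increases under post-processing.

The Bureau uses the discrete Gaussian with variance proxy $\sigma^2=n/(2\rho)$. Its curve (1) can be written as
$$\delta_\rho(\epsilon)=\exp\{-(\epsilon-\rho)^2/(4\rho)\},\qquad \epsilon\ge\rho .$$

**Definition.** For $0\le\delta_0<1$, a noise $X$ is *$\delta_0$-admissible* if $\delta_X(\epsilon)\le\delta_\rho(\epsilon)$ for all $\epsilon\ge\rho$ with $\delta_\rho(\epsilon)\ge\delta_0$. Its *saving* is $1-\mathbb E X^2/\sigma^2$.

The criterion of [1] is $10^{-11}$-admissibility with $n=10$. A $0$-admissible noise has no reversal.

## 3. Results

All proofs are in Appendix A.

### 3.1 Less noise with no reversal

Let $X_a$ be the integer nearest to a random variable with distribution function $1/(1+e^{-ay})$.

**Theorem 1.** *Let $n=10$, and take $\rho$ and $a$ from any row of Table 1. Then $X_a$ is $0$-admissible, and its saving is at least the value shown. Moreover, $\delta_{X_a}(10a)=0$.*

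| Level | $\rho$ | $\sigma^2$ | Saving in [1] | $a$ | $\mathbb EX_a^2\le$ | **Our saving** | **Ceiling** |
|---|---|---|---|---|---|---|---|
| US | 0.073 | 68.49 | 20.88% | 0.2845 | 40.73 | **40.5%** | **46%** |
| State | 1.0001 | 5.00 | 15.08% | 1.009 | 3.315 | **33.6%** | **47%** |
| County | 0.31025 | 16.12 | 17.58% | 0.572 | 10.14 | **37.0%** | **45%** |
| PEPG; tract subset group | 0.47815 | 10.46 | 16.62% | 0.706 | 6.684 | **36.0%** | **45%** |
| Tract subset | 0.8687 | 5.76 | 15.33% | 0.942 | 3.791 | **34.1%** | **46%** |
| Optimized block group | 0.4307 | 11.61 | 16.89% | 0.671 | 7.391 | **36.3%** | **45%** |
| Block | 0.01095 | 456.62 | 24.82% | 0.1134 | 255.92 | **43.9%** | **49%** |

*Table 1. Savings and ceilings for the allocation of August 25, 2022, used in [1]. PEPG stands for population estimates primitive geography.*

At the state level, for example, the new noise gives pure differential privacy with $\epsilon=10.09$. The Bureau's curve gives $\epsilon=11.07$ at $\delta=10^{-11}$.

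### 3.2 A ceiling on the saving at each geographical level

**Theorem 2.** *Let $n=10$, and take $\rho$ from any row of Table 1. Let $X$ be an integer-valued noise that is either symmetric and $10^{-11}$-admissible, or $0$-admissible. Then its saving is less than the ceiling shown.*

Logistic noise is therefore within 5.5 percentage points of optimal at the national and block levels, and within 13.4 points at every level. This holds even against symmetric noises that use the reversal of [1].

### 3.3 The optimal saving under many compositions

Let $\eta^*(n,\rho,\delta_0)$ be the supremum of the saving over symmetric $\delta_0$-admissible integer noises. Put
$$T_n=\Big(\tfrac89\,n^2\log n\Big)^{1/3},\qquad T=\min\{\log(1/\delta_0),\,T_n\},\qquad \eta_n=\frac{\log T}{T}+\frac{3T^2}{8n^2}.$$

**Theorem 3.** *Fix $\rho>0$. Let $n\to\infty$ and $\delta_0=\delta_0(n)\to0$, where $\delta_0=0$ is allowed. Then $\eta^*(n,\rho,\delta_0)=(1+o(1))\,\eta_n$. In particular,*
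$$\eta^*(n,\rho,0)=(1+o(1))\Big(\frac98\Big)^{1/3}\Big(\frac{\log n}{n}\Big)^{2/3}.$$
*This last formula also holds if asymmetric noises are allowed.*

The next result says when recalibrating the discrete Gaussian, as in [1], is enough.

**Corollary 4.** *(i) For any $n$, no discrete Gaussian with variance proxy below $\sigma^2$ is $0$-admissible.*

*(ii) In the setting of Theorem 3, the best saving of a $\delta_0$-admissible discrete Gaussian is $(1+o(1))\,\eta^*(n,\rho,\delta_0)$ if and only if $\log(1/\delta_0)=o(T_n)$.*

## 4. Discussion

Our results measure how much variance the reversal buys. Gaussian noise needs a reversal to lower its variance proxy at all. With ten queries, logistic noise saves more without one. With many queries, a reversal at $\delta_0\le e^{-T_n}$ gives symmetric noise no asymptotic advantage. A reversal with $\log(1/\delta_0)=o(T_n)$ increases the optimal saving by an unbounded factor.

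Like the per-level results of [1], our construction preserves the curve (1) but not the zCDP parameter. This is unavoidable, since $\rho$-zCDP forces a variance of at least $\sigma^2-1/2$ by the Hammersley–Chapman–Robbins inequality. Table 1 makes no claim about the joint curve of all eight levels, or about the replacement model of [2]. The ceilings concern i.i.d. noise before post-processing. Correlated noise and the remaining gaps in Table 1 are left open.

## Appendix A. Technical proofs and details

Section A.1 proves Theorem 1. Section A.2 gives two lemmas that are used for Theorem 2 in Section A.3 and for the ceiling of Theorem 3 in Section A.4. Section A.5 constructs the asymptotically optimal noise, and Section A.6 proves Corollary 4.

### A.1 The privacy profile of logistic noise

Let $Y$ be the logistic variable before rounding. Rounding commutes with integer shifts, so it suffices to bound the profile of $Y$.

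The variable $V=\tanh(aY/2)$ is uniform on $(-1,1)$. The log-likelihood ratio of $Y+1$ against $Y$, evaluated at $Y$, is
$$\ell=-2\log\{\cosh(a/2)-V\sinh(a/2)\}.$$
Hence $\ell$ has density $ce^{-\ell/2}$ on $[-a,a]$, where $c=1/(4\sinh(a/2))$.

Let $L$ be the sum of ten independent copies of $\ell$. Then $L\le10a$, so the profile vanishes for $\epsilon\ge10a$. Enlarging $[-a,a]$ to $(-\infty,a]$ in the convolution shows that $L$ has density at most $c^{10}e^{-L/2}(10a-L)^9/9!$. For $u=10a-\epsilon>0$, we obtain
$$\delta_{X_a}(\epsilon)\le\mathbb E(e^L-e^\epsilon)_+\le c^{10}e^{\epsilon/2}\int_0^u2\sinh(y/2)\frac{(u-y)^9}{9!}\,dy=c^{10}e^{\epsilon/2}\sum_{j\ge0}\frac{u^{11+2j}}{4^j(11+2j)!}.$$

Consecutive terms have ratio at most $u^2/624$. In every row, $\epsilon\ge\rho$ implies $u^2\le84$, and so $(1-u^2/624)^{-1}\le e^{u^2/540}$. Therefore
$$\log\frac{\delta_{X_a}(\epsilon)}{\delta_\rho(\epsilon)}\le\Lambda(u):=\frac\rho4+\frac{(10a-u)^2}{4\rho}+\frac{u^2}{540}+\log\frac{u^{11}}{11!}-10\log\big(4\sinh\tfrac a2\big).$$

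We have $2\rho u\Lambda'(u)=(1+\rho/135)u^2-10au+22\rho$. In each row this quadratic has two positive roots. Let $u_*$ be the smaller one. Then $\Lambda$ increases up to $u_*$, decreases up to the larger root, and then increases. It is thus enough to check that $\Lambda$ is negative at $u_*$ and at $10a-\rho$:

| $\rho$ | $u_*$ | $\Lambda(u_*)\le$ | $\Lambda(10a-\rho)\le$ |
|---|---|---|---|
| 0.073 | 0.7766 | −0.007 | −0.63 |
| 1.0001 | 3.2083 | −0.013 | −0.011 |
| 0.31025 | 1.6992 | −0.041 | −0.20 |
| 0.47815 | 2.1424 | −0.005 | −0.11 |
| 0.8687 | 2.9734 | −0.022 | −0.026 |
| 0.4307 | 2.0255 | −0.013 | −0.13 |
| 0.01095 | 0.2831 | −0.018 | −1.38 |

For the variance, we use the Fourier series behind Sheppard's correction:
$$X_a-Y=\sum_{j\ge1}\frac{(-1)^j\sin(2\pi jY)}{\pi j},\qquad (X_a-Y)^2=\frac1{12}+\sum_{j\ge1}\frac{(-1)^j\cos(2\pi jY)}{\pi^2j^2}.$$
The variable $Y$ has variance $\pi^2/(3a^2)$ and characteristic function $\varphi(t)=(\pi t/a)/\sinh(\pi t/a)$. With $x_j=2\pi^2j/a\ge19j$,
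$$\Big|\mathbb EX_a^2-\frac{\pi^2}{3a^2}-\frac1{12}\Big|\le\sum_{j\ge1}\Big(\frac{2|\varphi'(2\pi j)|}{\pi j}+\frac{\varphi(2\pi j)}{\pi^2j^2}\Big)\le\sum_{j\ge1}x_j^2e^{-x_j}<10^{-5}.$$
This gives the variances in Table 1 and proves Theorem 1. ∎

### A.2 From integer noise to log-concave densities

**Lemma 5.** *Let $X$ be symmetric on $\mathbb Z$, and let $\tau>0$ satisfy $\tau^2\ge\mathbb EX^2+1/2$. There is a positive, symmetric, log-concave density $q$ on $\mathbb R$ with variance 1 and the following properties. Its score $\psi=-q'/q$ satisfies $|\psi|\le2\tau$. With $S=\psi/(2\tau)$, the pair of densities*
$$P_*=(1+S)\,q,\qquad Q_*=(1-S)\,q$$
*is a post-processing of $(P,Q)$.*

*Proof.* Let $M=(P+Q)/2$. The map $x\mapsto1-x$ exchanges $P$ and $Q$, so the statistic $(P-Q)/(P+Q)$ has a symmetric law under $M$. Let $s:(0,1)\to[-1,1]$ be its nonincreasing rearrangement. The rank of this statistic under $M$, counted from the top with ties randomized, maps $P$ and $Q$ to the densities $1+s$ and $1-s$ on $(0,1)$.

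Put $J(z)=2\int_0^zs$. This function is concave and symmetric about $1/2$. It is positive on $(0,1)$ because $P\ne Q$. Every set $E$ satisfies $P(E)-Q(E)\le J(M(E))$.

Let $p$ be the mass function of $X$, and put $z_x=\mathbb P(X>x)+p(x)/2$ for $x\ge0$. Then $z_0=1/2$ and $z_x\downarrow0$. Taking $E=\{x+1,x+2,\dots\}$ gives $p(x)\le J(z_x)$. Write $\langle\cdot\rangle$ for the average over $I_x=[z_{x+1},z_x]$. By concavity,
$$|I_x|=\tfrac12\{p(x)+p(x+1)\}\le\langle J\rangle .$$
Suppose that $f\ge0$ is convex and $f/J$ is nondecreasing on $(0,1/2]$. Since $J$ is also nondecreasing there, Chebyshev's integral inequality gives
$$\int_{I_x}\frac fJ\le\langle J\rangle\langle f/J\rangle\le\langle f\rangle\le\frac{f(z_x)+f(z_{x+1})}2.\tag{2}$$
The outer inequality is trivial if $I_x$ is a point.

The function $f(z)=z$ qualifies because $J$ is concave and $J(0)=0$. So does $A(z)=\int_0^zv\,dv/J(v)$: it is convex, and $A/J=(A/z)(z/J)$ is a product of nonnegative nondecreasing functions. Applying (2) to $A$ and then to $z$ yields
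$$\int_0^{1/2}\frac AJ\le\sum_{x\ge0}\frac{A(z_x)+A(z_{x+1})}2\le\sum_{x\ge0}\Big(x+\frac12\Big)\frac{z_x+z_{x+1}}2=\frac18+\sum_{x\ge1}xz_x=\frac18+\frac{\mathbb EX^2}4 .$$

Now change variables by $y=\int_z^{1/2}dv/J(v)$. This maps $(0,1)$ onto $\mathbb R$, since $J(z)\le2\min(z,1-z)$. If $z$ is uniform, then $y$ has upper tail $z(y)$ and density $J(z(y))$. Its score $2s(z(y))$ is nondecreasing in $y$. Its variance is
$$\tau_0^2=4\int_0^\infty\!\!\int_y^\infty z(y')\,dy'\,dy=4\int_0^{1/2}\frac AJ\le\tau^2 .$$
Let $q$ be the density of $y/\tau_0$. We have obtained the pair $(1\pm\psi/(2\tau_0))q$, with $|\psi|\le2\tau_0$. Flipping the sign of the output with probability $(1-\tau_0/\tau)/2$ gives $(P_*,Q_*)$. ∎

In Sections A.3 and A.4, $\mathbb E$ without a subscript refers to $Y\sim q$. Integration by parts gives $\mathbb E[f\psi]=\mathbb Ef'$ for locally Lipschitz $f$ such that $f$ and $f'$ grow at most polynomially.

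The next lemma turns admissibility into an inequality for a single query. It uses a truncated form of the formula in [12] that recovers Rényi moments from a privacy profile. For $\alpha>1$, define
$$B_\alpha=\alpha(\alpha-1)\sqrt{4\pi\rho}\;e^{\alpha(\alpha-1)\rho}+\alpha e^{(\alpha-1)\rho}.$$

**Lemma 6.** *Let $X$ be $\delta_0$-admissible, and suppose that $X$ is symmetric or $\delta_0=0$. Let $\tau^2\ge\mathbb EX^2+1/2$. Apply Lemma 5 to the equal mixture of $X$ and $-X$. Then, for all $\alpha,\kappa>1$ and all $h\ge0$ whose moments below are finite,*
$$(\mathbb E_{P_*}h)^n\le B_\alpha^{1/\alpha}\big(\mathbb E_{Q_*}h^{\alpha/(\alpha-1)}\big)^{n(\alpha-1)/\alpha}+\delta_0^{1-1/\kappa}\big(\mathbb E_{P_*}h^\kappa\big)^{n/\kappa}.\tag{3}$$
*The same inequality holds with $(P,Q)$ in place of $(P_*,Q_*)$.*

*Proof.* First let $\delta_0>0$, and define $\epsilon_0\ge\rho$ by $\delta_\rho(\epsilon_0)=\delta_0$. Write $\min(P_*^n,e^{\epsilon_0}Q_*^n)=R\,Q_*^n$. The quantity $\mathbb E_{Q_*^n}(R-e^\epsilon)_+$ is always at most 1. It is at most $\delta_\rho(\epsilon)$ on $[\rho,\epsilon_0]$ by post-processing, and it vanishes beyond $\epsilon_0$. Hence
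$$\mathbb E_{Q_*^n}R^\alpha=\alpha(\alpha-1)\int_{\mathbb R}e^{(\alpha-1)\epsilon}\,\mathbb E_{Q_*^n}(R-e^\epsilon)_+\,d\epsilon\le B_\alpha.\tag{4}$$
The measure $P_*^n-RQ_*^n$ lies between $0$ and $P_*^n$ and has mass at most $\delta_0$. Integrate $\prod_ih(y_i)$ against $RQ_*^n$ and against this remainder. Hölder's inequality gives the two terms of (3). The same argument applies to $(P,Q)$.

If $\delta_0=0$, then $P$ and $Q$ are mutually absolutely continuous. The computation (4) without truncation gives $\sum P^\alpha Q^{1-\alpha}\le B_\alpha^{1/n}$, both for $X$ and for $-X$. This bound passes to their mixture by joint convexity, as in [9], and then to $(P_*,Q_*)$ by data processing. Hölder's inequality again gives (3). ∎

### A.3 The ceiling for ten queries

Let $v(y)=2\,\mathbb P(Y>y)$. Define $w(y)=-2\log v(y)$ for $y>0$, and $w(y)=0$ otherwise. For $\beta>0$, its moments are
$$\mu(\beta):=\mathbb Ew^\beta=2^{\beta-1}\Gamma(1+\beta).$$
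The following argument is in the style of classical efficiency bounds for rank tests [13].

**Lemma 7.** *For every $q$ as in Lemma 5, $\mathbb E[w\psi]\ge1.35$.*

*Proof.* We have $\mathbb E[w\psi]=\mathbb Ew'=\int_0^\infty4q^2/v\,dy$. Put $K(v)=v(1-\sqrt v/2)^2$. By Cauchy–Schwarz,
$$\frac49=\Big(\int_0^\infty2q\,(1-\sqrt v/2)\,dy\Big)^2\le\mathbb E[w\psi]\int_0^\infty K(v(y))\,dy .$$
The last integral equals $\int_0^1y(v)K'(v)\,dv$. Since $\int_0^1y(v)^2dv=1$, it is at most $\|K'\|_{L^2(0,1)}=\sqrt{13/120}$. Finally, $\frac49\sqrt{120/13}>1.35$. ∎

**Proposition 8.** *Let $X$ be as in Theorem 2, and let $\tau^2\ge\mathbb EX^2+1/2$. Let $\alpha>1$ and $k=1/(2\alpha-1)$. If $k\le s\le0.675\sqrt{1-0.65k^2}/\tau$ and $s<1$, then*
$$\alpha\log(1+s)-(\alpha-1)\log(1-s)\le1.116+\frac{\log B_\alpha+0.004\alpha}{10}.\tag{5}$$

*Proof.* Take $h=w^{1-k}$, so that $h^{\alpha/(\alpha-1)}=w^{1+k}$. Then
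$$\mathbb E_{P_*}h=\mu(1-k)(1+s_1),\qquad \mathbb E_{Q_*}h^{\alpha/(\alpha-1)}=\mu(1+k)(1-s_2),$$
where $s_1$ and $s_2$ are the means of $S$ under the densities proportional to $w^{1-k}q$ and $w^{1+k}q$. Note that $0\le S\le1$ wherever $w>0$.

*The remainder in (3).* Put $\bar h=h/\mathbb Eh$ and $\beta=1-k$. The moment $\mathbb E\bar h^j=2^{j-1}\Gamma(1+j\beta)/\Gamma(1+\beta)^j$ is increasing in $\beta$ for $j>1$. Thus $\mathbb E\bar h^3\le24$ and $\mathbb E\bar h^5\le1920$. Since $\bar h^3S\le90\bar hS+\bar h^5/360$,
$$\mathbb E_{P_*}\bar h^3\le30+90s_1\le30(\mathbb E_{P_*}\bar h)^3 .$$
With $\kappa=3$, the last term of (3) is therefore at most $10^{-22/3}30^{10/3}<0.0039$ times the left side. This forces $s_2<1$. Taking logarithms in (3) gives
$$\alpha\log(1+s_1)-(\alpha-1)\log(1-s_2)\le D+\frac{\log B_\alpha+0.004\alpha}{10},\tag{6}$$
where
$$D=\frac{\log\mu(1+k)-\log\mu(1-k)}{2k}-\frac12\log\{\mu(1+k)\mu(1-k)\}.$$

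*The constant $D$.* Euler's product gives
$$1\le\mu(1+k)\mu(1-k)=\prod_{j\ge2}(1-k^2/j^2)^{-1}\le(1-0.65k^2)^{-1}.$$
The digamma function is concave, so $D\le(\log\mu)'(1)=\log2+\Gamma'(2)<1.116$.

*The left side of (6).* Both $S$ and $w$ are nondecreasing, so $s_1\le s_2$. Cauchy–Schwarz and Lemma 7 give
$$\mu(1-k)\mu(1+k)\,s_1s_2\ge(\mathbb E[wS])^2\ge(0.675/\tau)^2 .$$
Hence $\bar s:=\sqrt{s_1s_2}\ge s\ge k$. Write $s_1=\bar se^{-x}$ and $s_2=\bar se^x$ with $x\ge0$. The left side of (6) is convex in $x$. Its derivative at $x=0$ is $\bar s(\bar s/k-1)/(1-\bar s^2)\ge0$. It is therefore at least its value at $x=0$, which is increasing in $\bar s$. ∎

*Proof of Theorem 2.* Suppose that the saving is at least the ceiling $\eta$ of Table 1. We may then take $\tau^2=(1-\eta)\sigma^2+1/2$, with $\sigma^2=5/\rho$. The following choices satisfy the hypotheses of Proposition 8 and violate (5).

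| $\rho$ | $\eta$ | $\alpha$ | $s$ | Left side $\ge$ | Right side $\le$ |
|---|---|---|---|---|---|
| 0.073 | 0.46 | 15 | 0.1102 | 3.202 | 3.186 |
| 1.0001 | 0.47 | 4 | 0.3778 | 2.705 | 2.693 |
| 0.31025 | 0.45 | 7 | 0.2201 | 2.883 | 2.864 |
| 0.47815 | 0.45 | 6 | 0.2692 | 2.998 | 2.983 |
| 0.8687 | 0.46 | 4.5 | 0.3535 | 2.888 | 2.882 |
| 0.4307 | 0.45 | 6 | 0.2565 | 2.851 | 2.836 |
| 0.01095 | 0.49 | 38 | 0.0441 | 3.308 | 3.297 |

This contradiction proves the theorem. ∎

### A.4 The ceiling for many queries

We have $T\to\infty$ and $T=o(n)$. Since $t^3/\log t$ is eventually increasing,
$$\frac{3T^2}{4n^2}\le(1+o(1))\frac{\log T}T,\quad\text{with asymptotic equality when }T=T_n.\tag{7}$$

Fix $\xi>0$. Suppose that, along a subsequence, there are noises as in Lemma 6 with saving at least $(1+\xi)\eta_n$. Fix $\kappa>1$ with $\kappa^2<1+\xi$, and set
$$\tau^2=\{1-(1+\xi)\eta_n\}\sigma^2+\tfrac12,\quad T'=\frac T{\kappa^2},\quad \alpha=\frac12+\sqrt{\frac{T'}\rho},\quad k=\frac1{2\alpha-1},\quad\lambda=\frac1{2k\tau}.$$
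Then $\lambda^2\sim2T'/n\to0$, and
$$\frac{n\lambda^2}2\ge T'\{1+(1+\xi)\eta_n\}-o(1),\qquad\log B_\alpha=T'+\log T+O(1).\tag{8}$$

Log-concavity bounds each moment $\mathbb E|Y|^j$ by a constant depending only on $j$. Also $\mathbb E[|Y|^j|\psi|]=j\,\mathbb E|Y|^{j-1}$ for $j\ge1$. The estimates below are therefore uniform in the noise.

**The test function.** Put $g_1(x)=x^3/24+3x/8$ and
$$r(x)=-\frac{g_1^2}2+\frac{x^3g_1}6-\frac{x^6}{80}=-\frac{37x^6}{5760}+\frac{3x^4}{64}-\frac{9x^2}{128}.$$
The standard Gaussian mean of $r$ is $-5/192$. The Hermite polynomials satisfy $H_j'-xH_j=-H_{j+1}$. Hence there is an odd polynomial $g_2$ with $g_2'-xg_2+r=-5/192$. Define
$$g=x+\lambda^2g_1+\lambda^4g_2,\qquad\omega=\operatorname{arsinh}(\lambda g(Y)),\qquad h=e^{(1-k)\omega}.$$
Then $h^{\alpha/(\alpha-1)}=e^{(1+k)\omega}$. Moreover, $|\omega|\le\lambda|g|$ and $e^{|\omega|}\le1+2\lambda|g|$.

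**The main term.** By convexity of $x^\alpha$,
$$\begin{aligned}W:=\frac{(\mathbb E_{P_*}h)^\alpha}{(\mathbb E_{Q_*}h^{\alpha/(\alpha-1)})^{\alpha-1}}&\ge\alpha\,\mathbb E_{P_*}h-(\alpha-1)\,\mathbb E_{Q_*}h^{\alpha/(\alpha-1)}\\&=\mathbb E\,e^\omega\Big[\cosh k\omega-\frac{\sinh k\omega}k+S\Big(\frac{\cosh k\omega}k-\sinh k\omega\Big)\Big].\end{aligned}$$
Here $S/k=\lambda\psi$. Replacing the bracket by $1-\omega+\lambda\psi$ changes the expectation by at most a constant times
$$\mathbb E\,e^{3|\omega|}(k^2\omega^2+k|\omega S|)=O(k^2\lambda^2+k\lambda/\tau)=O(1/n).$$
Parity and integration by parts then give
$$W\ge\mathbb E[\cosh\omega-\omega\sinh\omega]+\lambda^2\,\mathbb Eg'-O(1/n).$$

As a function of $G=\sinh\omega=\lambda g$, the expression $\cosh\omega-\omega\sinh\omega$ has second derivative $-(1+G^2)^{-1/2}\ge-1+G^2/2-3G^4/8$. It is therefore at least $1-G^2/2+G^4/24-G^6/80$. Our choice of $g$ gives
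$$\lambda^2g'-\frac{G^2}2+\frac{G^4}{24}-\frac{G^6}{80}=\lambda^2\Big(1-\frac{x^2}2\Big)+\lambda^4\Big(\frac38-\frac{x^2}4\Big)-\frac{5\lambda^6}{192}+\lambda^8\,\Pi(x,\lambda)$$
for a fixed polynomial $\Pi$. Using $\mathbb EY^2=1$ and taking logarithms, we obtain
$$\log W\ge\frac{\lambda^2}2-\frac{3\lambda^6}{64}-O(\lambda^8+1/n).\tag{9}$$

**The remainder in (3).** For fixed $j\ge1$, parity gives
$$\mathbb E_{P_*}h^j=\mathbb E\cosh\big(j(1-k)\omega\big)+O(\lambda/\tau)=1+(1+o(1))\,j^2\lambda^2/2,$$
because $\lambda/\tau=2k\lambda^2=o(\lambda^2)$. Also $\delta_0\le e^{-\kappa^2T'}$. The ratio of the last term of (3) to its left side is thus at most
$$\exp\{-\kappa(\kappa-1)T'+(\kappa-1+o(1))T'\}=o(1/\alpha).$$
Consequently $n\log W\le\log B_\alpha+o(1)$.

By (7), $n\lambda^8=o(\log T)$. Combining the last bound with (8) and (9) gives
$$(1+\xi)\,T'\eta_n\le(1+o(1))\Big(\log T+\frac{3T^3}{8n^2}\Big)=(1+o(1))\,T\eta_n .$$
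This contradicts $\kappa^2<1+\xi$. Hence the saving is at most $(1+o(1))\eta_n$. Symmetry was not needed when $\delta_0=0$. ∎

### A.5 Noise that attains the asymptotic ceiling

Let $Y$ have density proportional to $\cosh^{-2m}(ay/2)$, with $m\ge1$. The case $m=1$ is the logistic law. Put $d=2m+1$. The variable $V=\tanh(aY/2)$ has density proportional to $(1-v^2)^{m-1}$, so
$$\mathbb E[(1-V^2)f'(V)]=2m\,\mathbb E[Vf(V)].\tag{10}$$
The Fisher information of $Y$ is $I=m^2a^2/d$. Since $aY$ is the logit of a $\mathrm{Beta}(m,m)$ variable, $\operatorname{Var}Y=2(\log\Gamma)''(m)/a^2$. Stirling's series gives
$$I\operatorname{Var}Y=1+(2/3+o(1))/d^2\qquad(d\to\infty).\tag{11}$$

In this section, $P$ and $Q$ are the laws of $Y+1$ and $Y$. Write $\ell=\log(dP/dQ)$ and $\mathcal M(\alpha)=\mathbb E_Qe^{\alpha\ell}$.

**Lemma 9.** *There is a nonnegative nondecreasing function $\Delta_d$ such that, for $\alpha>1$ and $U=\alpha(\alpha-1)I/2$,*
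$$\log\mathcal M(\alpha)\le U\{1-\Delta_d(U)\}.$$
*It satisfies $\Delta_d(U)=(1+o(1))\,U/d$ whenever $d\to\infty$ and $U/d\to0$.*

*Proof.* Put $u=\cosh r-V\sinh r$, $\nu=2m\alpha$, and $\phi(r)=\mathbb Eu^{-\nu}$. Then $\mathcal M(\alpha)=\phi(a/2)$. We have
$$u_{rr}=u,\qquad u_r^2=u^2-(1-V^2),\qquad u_r\coth r=u-V/\sinh r .$$
These identities and (10), applied to $f=u^{-\nu-1}$, give
$$\phi''+2m\coth r\,\phi'=b^2\phi,\qquad b^2=\nu(\nu-2m)=4m^2\alpha(\alpha-1).$$
This is the classical equation for spherical functions on hyperbolic space. It implies $(\phi'\sinh^{2m}r)'\ge0$, so $\phi'\ge0$.

By (10), the function $\chi(r)=\mathbb Ee^{brV}$ solves the same equation with $1/r$ in place of $\coth r$. Hence
$$\{r^{2m}(\chi'\phi-\phi'\chi)\}'=2m\,r^{2m}(\coth r-1/r)\,\phi'\chi\ge0 .$$
Since $\phi(0)=\chi(0)=1$, we get $\phi\le\chi$. Thus $\log\mathcal M(\alpha)\le K_d(\sqrt{2dU})$, where $K_d(x)=\log\mathbb Ee^{xV}$.

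Identity (10) also gives the Bessel recurrence $K_d'(x)=x/(d+xK_{d+2}'(x))$; see [14]. Applying it twice with $K'_{d+4}\le1$ yields
$$K_d'(x)\le\frac{x}{d+x^2/(d+2+x)}\qquad(x\ge0).$$
The derivative of $K_d(\sqrt{2dU})$ in $U$ is therefore at most $1/(1+f(U))$, where $f(U)=2U/(d+2+\sqrt{2dU})$ is increasing. Take $\Delta_d(U)=U^{-1}\int_0^Uf/(1+f)$. ∎

**Choice of parameters.** Fix $0<\xi<1/2$, and put
$$A=\frac{\log T}T,\qquad B=\frac{3T^2}{4n^2},\qquad \zeta=(1-\xi)(A+B),\qquad d=\frac{4n}{3T}.$$
Choose $a$ so that $I=(1+\zeta)/\sigma^2$. Let $X=\lfloor Y+Z\rfloor$, where $Z$ is independent and uniform on $(0,1)$. This noise is symmetric, is at least as private as $Y$, and satisfies $\mathbb EX^2\le\operatorname{Var}Y+1/4$. By (11), its saving is at least
$$\zeta-B/2-o(\eta_n)\ge(1-2\xi-o(1))\,\eta_n .$$

It remains to prove admissibility for large $n$. We use exponential tilting, as in saddle-point accounting [15]. Write $\epsilon=\rho+2\rho\theta$, $\alpha=1+\theta$, and $t=\rho\theta(1+\theta)$. We may assume $\theta>0$, since $\delta_\rho(\rho)=1$. Then $\delta_\rho(\epsilon)=e^{t-\theta\epsilon}$, and Lemma 9 gives
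$$\frac{\delta_X(\epsilon)}{\delta_\rho(\epsilon)}\le e^{t\{\zeta-\Delta_d(t/n)\}}\;\widetilde{\mathbb E}\big[e^{-\theta(L-\epsilon)}(1-e^{\epsilon-L})_+\big].\tag{12}$$
Here $L$ is a sum of $n$ independent copies of $\ell$ under the tilted law $e^{\alpha\ell}Q/\mathcal M(\alpha)$.

We treat the cases $T<T_n$ and $T=T_n$ along separate subsequences. In the first case, only $t\le(1+o(1))T$ needs checking. In the second, all $t$ need checking, and $B\sim A$ by (7).

**The exponent in (12).** We claim that, uniformly over the required $t\ge3$,
$$\frac{\log t}t+\Delta_d(t/n)\ge(1-o(1))(A+B).\tag{13}$$

- If $t\le T/4$, the first term alone is at least $3A$.
- If $t=xT$ with $1/4\le x\le4$, the left side is $(1+o(1))(A/x+Bx)$. Moreover, $A/x+Bx-A-B=(1-x)(A/x-B)\ge-o(A)$ in both cases, by (7).
- If $t\ge4T$, then $T=T_n$, and $\Delta_d(t/n)\ge(4-o(1))B\ge A+B$.

**The expectation in (12).** It is always at most $1/(1+\theta)$. This settles $t\ge4T$, where the exponent is negative. It also settles $t\le t_1$ for any fixed $t_1$, because $\zeta\to0$ implies $e^{\zeta t}\le1+\theta$ on that range for large $n$.

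Now let $t_1\le t\le4T$, so that $\alpha=o(\sqrt n)$. Uniformly in $V$,
$$\ell=-2m\log\{\cosh(a/2)-V\sinh(a/2)\}=\sqrt{dI}\,V+O(1/n).$$
The variable $\sqrt d\,V$ converges in law to $N(0,1)$. It is uniformly sub-Gaussian, since $K_d(x)\le x^2/(2d)$. Under the tilted law, $\sqrt n\,\ell$ therefore has variance $2\rho+o(1)$ and a bounded third absolute moment, uniformly in $t$.

By the Berry–Esseen theorem, $L$ lies in any interval of length $1/\theta$ with probability $O(1/\theta+n^{-1/2})=O(1/\theta)$. Summing the bound $e^{-\theta y}(1-e^{-y})\le ye^{-\theta y}$ over such intervals shows that the expectation in (12) is $O(\theta^{-2})$. For $t\ge3$, this is at most $C/t$ with $C=C(\rho)$.

By (13), the right side of (12) is at most $Ct^{-\xi/2}$ for large $n$. Choosing $t_1$ large makes this at most 1. Thus $X$ is admissible. Letting $\xi\downarrow0$ and using Section A.4 proves $\eta^*\sim\eta_n$. When $T=T_n$, we have $\eta_n\sim(\log n)/T_n$, which is the second formula of Theorem 3. ∎

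### A.6 The saving of the discrete Gaussian

Consider the discrete Gaussian with variance proxy $\sigma_1^2=\sigma^2/(1+\zeta)$, and define $\ell$ and $\mathcal M$ from its pair $(P,Q)$. By [4], it is sub-Gaussian with variance proxy $\sigma_1^2$, and
$$\mathbb EX^2\le\sigma_1^2,\qquad\log\mathcal M(\alpha)\le\frac{\alpha(\alpha-1)}{2\sigma_1^2}.$$
The second bound is an equality for integer $\alpha$. For $\sigma_1\ge1$, Poisson summation shows that both bounds are equalities up to $O(e^{-\sigma_1^2})$, uniformly in $\alpha$.

For (i), the proof of Lemma 6 shows that $0$-admissibility requires $\mathcal M(\alpha)^n\le B_\alpha$. If $\zeta>0$, this fails for large integers $\alpha$.

For (ii), first let $\log(1/\delta_0)=o(T_n)$, so that $\eta_n\sim(\log T)/T$. Take $\zeta=(1-\xi)(\log T)/T$. Inequality (12) holds with $\Delta_d=0$. Its exponent is at most $(1-\xi/2)\log t$ for $3\le t\le(1+o(1))T$. Since $\ell=(X-1/2)/\sigma_1^2$, the bounds on the expectation in (12) apply unchanged. The noise is therefore admissible for large $n$, with saving at least $(1-\xi-o(1))\eta_n$.

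Conversely, consider admissible discrete Gaussians. Those with $\zeta\le0$ save at most an exponentially small amount, so assume $\zeta>0$. Theorem 3 gives $\zeta\to0$. Apply (3) to $(P,Q)$ with $h=e^{(\alpha-1)\ell}$, any fixed $\kappa>1$, and $\alpha$ as in Section A.4. Then
$$\mathbb E_Ph=\mathbb E_Qh^{\alpha/(\alpha-1)}=\mathcal M(\alpha),\qquad\mathbb E_Ph^\kappa=\mathcal M(1+\kappa(\alpha-1)).$$
The remainder is again $o(1/\alpha)$ times the left side. Hence $n\log\mathcal M(\alpha)\le\log B_\alpha+o(1)$, which gives $\zeta\le(\kappa^2+o(1))(\log T)/T$. Since $\kappa>1$ is arbitrary, the saving is at most $(1+o(1))(\log T)/T$.

If $\log(1/\delta_0)$ is not $o(T_n)$, then $T/T_n$ is bounded below along a subsequence. Along it, the term $3T^2/(8n^2)$ is at least a fixed fraction of $\eta_n$. The discrete Gaussian then misses the optimal saving by a constant factor. ∎
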